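# A Short Proof of the Uniqueness Theorem for the Modulated Wideband Converter

Claude

*Autonomous unpublished manuscript*

*Abstract*—Mishali and Eldar showed that the low-rate samples of a modulated wideband converter determine a multiband signal whose band locations are unknown. We give a shorter, self-contained proof. For each sample, the windowed input is folded onto one period of the mixing waveforms, where it becomes a trigonometric polynomial. Integrating this polynomial gives the sampling equation as a finite sum, already in factored form. Uniqueness then follows from the column-independence hypothesis, by one argument for both blind and non-blind recovery. The original assumptions on the length of the sign patterns, on the number of channels, and on the largest allowed sampling rate are never used. We also give explicit sign patterns that satisfy the hypothesis, and prove a corrected form of the companion necessary conditions.

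## I. Introduction

A wideband receiver often sees only a few narrow transmissions, at carriers that it does not know. Such a signal can be sampled far below its Nyquist rate. For $N$ bands of width $B$ in known positions, the lowest possible rate is $NB$ [3], and periodic nonuniform sampling approaches it [4], [5]. For unknown positions the lowest rate is $2NB$, provided that this is below the Nyquist rate [6].

The modulated wideband converter (MWC) of Mishali and Eldar [1], which grew out of their work with Tropp [2], is designed to reach these rates with standard hardware. Each channel consists of a mixer driven by a periodic sign waveform, a lowpass filter and a slow sampler. The main guarantee is [1, Theorem 2]: under four conditions, the spectrum of the input is the only sparse solution of a linear system formed from the samples.

The known proof has three stages. The first derives the linear system. It expands each waveform in an infinite Fourier series, transforms the mixer output term by term, passes the result through the filter and the sampler, and then computes and factors the Fourier coefficients. The second stage shows that a diagonal factor is invertible, by comparing the design parameters in two separate ranges. The third treats known bands with a pseudoinverse, and unknown bands with a theorem from compressed sensing.

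Our main contribution is a proof that replaces these stages by two observations. The first is that one should expand the signal rather than the waveform. A sign waveform generally has infinitely many harmonics, whereas the windowed and folded input has finitely many. The second is that a zero in the diagonal factor would make two columns of the sensing matrix equal, which the hypothesis already forbids. Hence no comparison of parameters is needed. The only outside facts we use are Fubini's theorem, Parseval's identity, and the fact that an integrable periodic function is determined by its Fourier coefficients.

Section II fixes the notation and recalls the theorem. Section III contains the entire proof. Section IV, on which that proof does not depend, examines the tightness of the conditions. Section V compares the argument with earlier work.

## II. Formulation and Background

### A. Problem formulation

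Let $x(t)$ be a real signal in $L_2$. Its Fourier transform $X(f)=\int x(t)e^{-j2\pi ft}\,dt$ is assumed to be piecewise continuous and to vanish for $|f|>f_{\rm NYQ}/2$.

*Definition 1:* The signal belongs to the multiband model $\mathcal M$ if $X(f)$ vanishes outside $N$ disjoint intervals, called bands, each of length at most $B$.

As in [1], $N\ge2$ is even. The values of $X$ at its jumps have no effect on $x(t)$, so we take $X$ to be right-continuous. The bands can then be written as half-open intervals $[a,b)$.

A vector is *$K$-sparse* if at most $K$ of its entries are nonzero. The phrase "every $K$ columns are linearly independent" refers to all sets of at most $K$ columns.

### B. System description

The MWC has $m$ channels. Channel $i$ multiplies $x(t)$ by a waveform $p_i(t)$ of period $1/f_p$. We take this period as the unit of time, so that $f_p=1$ throughout. The waveform is specified by $M$ signs $\alpha_{ik}=\pm1$:

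$$p_i(t)=\alpha_{ik},\qquad \frac kM\le t<\frac{k+1}M,\quad 0\le k<M. \tag{1}$$

The product is filtered to $\mathcal F_s=[-f_s/2,f_s/2)$ and sampled at rate $f_s=1/T_s$. With the filter gain normalized to $T_s$, the samples are

$$y_i[n]=\int_{\mathbb R}p_i(t)\,x(t)\,h(nT_s-t)\,dt,\qquad h(t)=T_s\int_{\mathcal F_s}e^{j2\pi ft}\,df. \tag{2}$$

Let $\mathbf y(f)=\sum_n\mathbf y[n]e^{-j2\pi fnT_s}$ be the discrete-time Fourier transform (DTFT) of the sample vectors. The unknowns are the spectrum slices and their inverse DTFTs,

$$z_l(f)=X(f+l),\quad f\in\mathcal F_s,\qquad\quad z_l[n]=T_s\int_{\mathcal F_s}X(f+l)\,e^{j2\pi fnT_s}\,df. \tag{3}$$

Since $x(t)$ is bandlimited, the slices with $|l|>L_0=\lceil(f_{\rm NYQ}+f_s)/2\rceil-1$ vanish. The remaining $L=2L_0+1$ slices form the vectors $\mathbf z(f)$ and $\mathbf z[n]$.

Put $\omega=e^{j2\pi/M}$. For $1\le i\le m$, $0\le k<M$ and $|l|\le L_0$, define

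$$\mathbf S_{ik}=\alpha_{ik},\qquad \mathbf F_{kl}=\omega^{kl},\qquad \mathbf D=\operatorname{diag}(d_l),\quad d_l=\int_0^{1/M}e^{j2\pi lt}\,dt. \tag{4}$$

These are the matrices of [1, Eq. (19)], with each column labeled by the slice that it multiplies.

### C. The theorem of Mishali and Eldar

Let $M_{\min}=2\lceil f_{\rm NYQ}/(2f_p)+1/2\rceil-1$. Theorem 2 of [1] assumes that $x(t)\in\mathcal M$ and that:

1. $f_s\ge f_p\ge B$, with the ratio $f_s/f_p$ suitably bounded (its proof uses $f_s/f_p<(M_{\min}+1)/2$);
2. $M\ge M_{\min}$;
3. $m\ge 2N$, or $m\ge N$ if the bands are known;
4. every $2N$ columns of $\mathbf{SF}$ are linearly independent.

It concludes that, for each $f\in\mathcal F_s$, the only $N$-sparse solution $\mathbf u\in\mathbb C^L$ of

$$\mathbf y(f)=\mathbf{SFD}\,\mathbf u \tag{5}$$

is $\mathbf u=\mathbf z(f)$.

A DTFT converges in $L_2$, so pointwise statements need a convention. As with $X$, we use the right-continuous version of $\mathbf y(f)$, whose existence follows from (9) below. To include the endpoint $f_s/2$, take left limits of $\mathbf y$ and $\mathbf z$ there. Both (9) and $N$-sparsity pass to the limit, so the proof covers this point too.

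## III. Uniqueness

### A. Time domain analysis

Fix $n$, and let $w(t)=x(t)h(nT_s-t)$. This is a product of two $L_2$ functions, so it is integrable. Fold it onto one period:

$$g(t)=\sum_{r\in\mathbb Z}w(t+r).$$

By Fubini's theorem, $g$ is integrable on $[0,1]$, and every bounded measurable function $q$ of period $1$ satisfies

$$\int_{\mathbb R}q(t)w(t)\,dt=\int_0^1q(t)g(t)\,dt. \tag{6}$$

We use (6) twice. For $q(t)=e^{-j2\pi lt}$, the left side is $z_l[n]$ by Parseval's identity, and the right side is the $l$th Fourier coefficient of $g$. Therefore, almost everywhere,

$$g(t)=\sum_{|l|\le L_0}z_l[n]\,e^{j2\pi lt}. \tag{7}$$

For $q=p_i$, the left side is the sample (2), so

$$y_i[n]=\sum_{k=0}^{M-1}\alpha_{ik}\int_0^{1/M}g\Big(t+\frac kM\Big)\,dt=\sum_{k=0}^{M-1}\sum_{|l|\le L_0}\alpha_{ik}\,\omega^{kl}\,d_l\,z_l[n]. \tag{8}$$

In other words, $\mathbf y[n]=\mathbf{SFD}\,\mathbf z[n]$ for all $n$. Taking the DTFT gives

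$$\mathbf y(f)=\mathbf{SFD}\,\mathbf z(f),\qquad f\in\mathcal F_s. \tag{9}$$

### B. Choice of parameters

Let $\Lambda(f)$ be the set of indices $l$ for which $f+l$ lies in a band.

*Theorem 1 (Sufficient conditions):* Let $x(t)\in\mathcal M$ and $f_s\ge f_p\ge B$.

(a) *Blind recovery.* If every $2N$ columns of $\mathbf{SF}$ are linearly independent, then for each $f\in\mathcal F_s$ the only $N$-sparse solution of (5) is $\mathbf z(f)$.

(b) *Non-blind recovery.* If every $N$ columns of $\mathbf{SF}$ are linearly independent, then for each $f\in\mathcal F_s$ the only solution of (5) supported on $\Lambda(f)$ is $\mathbf z(f)$.

*Proof:* By (9), $\mathbf z(f)$ is a solution, and it is supported on $\Lambda(f)$. A half-open interval of length at most $B\le1$ contains at most one of the points $f+l$. Hence $|\Lambda(f)|\le N$.

Let $\mathbf u$ be any solution of the stated kind, and put $\mathbf v=\mathbf u-\mathbf z(f)$. The vector $\mathbf{Dv}$ is $2N$-sparse in case (a) and $N$-sparse in case (b). Since $\mathbf{SF}(\mathbf{Dv})=\mathbf 0$, the hypothesis gives $\mathbf{Dv}=\mathbf 0$.

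Suppose that some $d_l$ is zero. Since $d_0=1/M$ and $j2\pi l\,d_l=\omega^l-1$, we have $l\ne0$ and $\omega^l=1$. Then columns $l$ and $0$ of $\mathbf{SF}$ are equal, contrary to the hypothesis. Thus $\mathbf v=\mathbf 0$. ∎

Part (a) has the conclusion of [1, Theorem 2] under a subset of its assumptions, so that theorem is now proved. Since $f_s\ge1$, the intervals $\mathcal F_s+l$ cover the frequency axis, and the slices determine $x(t)$. Part (b) supplies the weaker column condition that is needed if only $N$ channels are to be used.

## IV. Tightness of the Conditions

### A. The omitted assumptions

If $M<L$, then columns $-L_0$ and $M-L_0$ of $\mathbf F$ coincide. Condition 4 therefore forces $M\ge L\ge M_{\min}$, and it also forces $m\ge\min(2N,L)$. In particular, the range $M_{\min}\le M<L$, for which [1] introduces the bound on $f_s/f_p$, cannot occur under condition 4.

Designs in that range, such as Option B in [1, Table I], can still be treated by Theorem 1. By (9), the restriction of $\mathbf y(f)$ to $[-1/2,1/2)$ is exactly the data of the same converter run at $f_s=f_p$, for which $L=M_{\min}$. Thus $x(t)$ is determined whenever the $M_{\min}$ central columns of $\mathbf{SF}$ satisfy the column condition.

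### B. Choosing the sign patterns

The column condition can be met with exactly $2N$ channels.

*Proposition 1 (Explicit patterns):* Let $m=2N$ and $M\ge\max(L,2N)$. Set $\alpha_{ik}=-1$ for $k=i-1$, and $\alpha_{ik}=1$ otherwise. Then every $2N$ columns of $\mathbf{SF}$ are linearly independent.

*Proof:* For $0<|l|<M$ we have $\sum_k\omega^{kl}=0$. Hence

$$(\mathbf{SF})_{il}=c_l\,(\omega^l)^{i-1},\qquad c_0=M-2,\quad c_l=-2\ \text{ for } 0<|l|<M. \tag{10}$$

Up to nonzero column factors, this is a Vandermonde matrix with $2N$ rows. Its nodes $\omega^l$ are distinct because $L\le M$. ∎

For $f_s=f_p=B$ the total rate is $2NB$. The proposition concerns uniqueness only, and makes no claim about conditioning.

### C. Necessary conditions

Theorem 1 of [1] states that, for $f_p=B$, blind recovery requires $f_s\ge f_p$, $m\ge2N$ and $M\ge M_{\min}$. This statement needs two corrections.

First, the bounds on $m$ and $M$ do not hold for all $f_s>f_p$. The choice $m=M=1$, $f_s=f_{\rm NYQ}$ is ordinary Nyquist sampling.

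Second, even for $f_s=f_p=B=1$, the value $M_{\min}$ can be too large by one. Let $M=f_{\rm NYQ}$ be an even integer greater than $2N$, so that $L=M_{\min}=M+1$, and use the signs of Proposition 1. Formula (10) still holds, and no $d_l$ vanishes because $|l|\le M/2$. The slice $l=M/2$ is zero for $f\ge0$, and the slice $l=-M/2$ is zero for $f<0$. In either case the other $M$ columns have distinct nodes, so they determine the $N$-sparse vector $\mathbf z(f)$. The possibility of even $M$ was already noted in [2].

The corrected statement is as follows.

*Theorem 2 (Necessary conditions):* Let $f_p=B$ and $2NB<f_{\rm NYQ}$. Suppose that distinct signals in $\mathcal M$ have distinct samples. Then $f_s\ge f_p$. If $f_s=f_p$, then also $m\ge2N$ and $M\ge f_{\rm NYQ}/f_p$.

*Proof:* Let $\mathbf a_l$ be column $l$ of $\mathbf{SFD}$. Its entries are $\int_0^1p_i(t)e^{j2\pi lt}dt$. Below, $0<\epsilon<1/2$ is small enough to keep all bands inside the Nyquist range.

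Suppose that $f_s<1$. Let $X$ be the indicator of $f_s/2<|\nu|<1/2$. This defines a nonzero signal in $\mathcal M$ whose slices, and hence whose samples, vanish.

Suppose that $f_s=1$ and $m<2N$. The real trigonometric polynomials $\sum_{1\le|l|\le N}v_le^{j2\pi lt}$ form a real space of dimension $2N$. Some nonzero member is therefore orthogonal to every $p_i$, which means that $\sum_lv_l\mathbf a_l=\mathbf 0$. Let $X(\nu)=v_l$ for $|\nu-l|<\epsilon$, and let $X$ vanish elsewhere. By (9), this nonzero real signal has zero samples. Separating the bands with $|l|\le N/2$ from the others writes it as a difference of two members of $\mathcal M$, and these have equal samples.

Suppose that $f_s=1$ and $M<f_{\rm NYQ}$. On the two bands $|\nu\pm M/2|<\epsilon$, let $X(\nu)$ be the absolute value of the integer nearest to $\nu$, and let $X$ vanish elsewhere. This defines a nonzero real signal in $\mathcal M$. For $|f|<1/2$, the set $f+\mathbb Z$ either misses both bands, or meets them at two points $f+l$ and $f+l-M$ with $0\le l\le M$. In the latter case

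$$\mathbf y(f)=l\,\mathbf a_l-(l-M)\,\mathbf a_{l-M}.$$

But $j2\pi l\,\mathbf a_l$ is $\omega^l-1$ times column $l$ of $\mathbf{SF}$, so it depends only on $l$ modulo $M$. Hence the samples vanish again. ∎

The first two constructions apply to any bounded real periodic waveforms, since (6) and (7) do not involve the signs.

## V. Discussion

### A. Related work

The converter, the factorization (9) and the uniqueness theorem are due to Mishali and Eldar [1]. The closest other proof is in the preliminary paper [2], which treats $f_s=f_p=f_{\rm NYQ}/M$. It convolves $X$ with the Dirac comb that represents the spectrum of $p_i$, and otherwise follows the same plan. The table lists the differences from [1].

| Step | Proof in [1] | Present proof |
|---|---|---|
| Sampling equation | Infinite series for $p_i$, termwise transform, filtering and sampling, then factoring of the coefficients | Identity (6), used twice |
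| Invertibility of $\mathbf D$ | Two ranges of $M$, using $M_{\min}$, $L$ and a bound on $f_s/f_p$ | A zero entry would repeat column $0$ |
| Uniqueness | Pseudoinverse for known bands, cited theorem for unknown bands | One subtraction for both |

In addition, the termwise transform in [1] is formal, and a rigorous version needs a convergence argument for the Fourier series of a discontinuous waveform. That issue does not arise here, because the expansion (7) is finite.

The individual tools are classical. Identity (6) is the usual step in the proof of Poisson summation [7], and windowing followed by folding is standard in filter banks [8]. Selva [9] uses bandlimited windows to approximate multiband signals by trigonometric polynomials. Integrating a trigonometric polynomial over the intervals of a sign waveform, as in (8), is the computation that Tropp *et al.* [10] use for the random demodulator.

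Lexa, Davies and Thompson [11] compare the random demodulator with the MWC. They write the MWC samples as the inner products (2), and they reach the time-domain system by inverting the frequency-domain one. Here that system is read directly from (2).

The count $|\Lambda(f)|\le N$ is the same as in [1], [2], [6]. Subtracting two sparse solutions is the standard argument behind the uniqueness criterion of [12], [13]. Our contribution to the proof is the use of folding to obtain (9), together with the observation that the column condition already makes $\mathbf D$ invertible. Proposition 1 adapts to sign waveforms the familiar Vandermonde argument for consecutive cosets in multicoset sampling [4]–[6].

### B. Concluding remarks

At each sampling instant, the MWC measures a single trigonometric polynomial against $m$ sign patterns, and the coefficients of that polynomial are the current samples of the spectrum slices. From this description, uniqueness needs only the inequalities $f_s\ge f_p\ge B$ and the column condition. Stability under noise and efficient recovery require quantitative information about $\mathbf{SF}$, and are not addressed here.
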